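# How Good Can a Sparse Prior Be? A Sharp Threshold for Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic relevance determination (ARD) uses a non-factorial, dictionary-dependent prior to smooth away local minima, which raises the question of how far any prior can go in this direction. We address this question for Gaussian dictionaries at sublinear sparsity. The objectives considered are arbitrary, provided that they ignore the features they have pruned. First, we identify an explicit number of measurements, determined by the magnitudes of the true weights, below which *every* such objective has a spurious local minimum. The threshold is sharp, including its constant. For $k$ weights of equal magnitude among $m$ features it is asymptotic to $2k\log(m/k)$, so no prior in this class improves on the $\ell_1$ norm. Second, we construct a concave, non-factorial prior that is optimal to within an absolute constant factor for unequal magnitudes as well, and we prove that concave factorial priors cannot match it. The lower bound extends to Markov chains on supports, for every such prior and at every temperature.

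## 1 Introduction

Consider the linear model

$$y=\Phi x_0+\eta, \tag{1}$$

where $\Phi\in\mathbb R^{n\times m}$, $m>n$, has independent $\mathcal N(0,1)$ entries and columns $\phi_1,\dots,\phi_m$. The noise $\eta\sim\mathcal N(0,\lambda I)$, $\lambda\ge0$, is independent of $\Phi$. The nonzero entries of $x_0$ are fixed numbers with $|a_1|\ge\dots\ge|a_k|>0$. They occupy distinct, uniformly random positions $t_1,\dots,t_k$, independent of $(\Phi,\eta)$, which form the set $T$ of relevant features.

MAP estimation with a prior $p(x)\propto\exp[-g(x)]$ leads, after scaling $g$, to one of the problems

$$\min_x\ \|y-\Phi x\|_2^2+g(x), \tag{2}$$

$$\min_x\ g(x)\quad\text{s.t. }\Phi x=y. \tag{3}$$

Wipf and Nagarajan [19] showed that ARD has the form (2), with $g$ a multiple of

$$g_{\rm ARD}(x)=\min_{\gamma\ge0}\ \sum_i x_i^2/\gamma_i+\log\left|\lambda I+\Phi\,{\rm diag}[\gamma]\,\Phi^T\right|. \tag{4}$$

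They argued that this penalty has fewer local minima than its factorial competitors. They closed by asking which prior is best for feature selection once priors may couple the weights and depend on $\Phi$ and $\lambda$.

Two things are missing from an answer. The first is a lower bound that covers such priors. Existing barriers concern convex penalties [5], factorial penalties on specially constructed dictionaries [21], or a single loss function. The closest result is that of Gamarnik and Zadik [12, 13]. They found an overlap gap for squared error on binary $k$-sparse vectors when $n\le ck\log m$ and $k\le\exp(C\sqrt{\log m})$, with $c$ a small constant. Chen, Sheehan and Zadik [8] extended the range to $k=o(m^{1/3})$ and deduced slow mixing at low temperature. These results leave open whether a better objective removes the barrier. This does happen in other planted problems, and Schramm and Wein [16] note the lack of a lower-bound framework covering all plausible repairs. Low-degree bounds [3] give evidence of hardness, but they do not apply to local search.

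The second is a quantitative account of unequal weights. ARD has a unique minimum when the magnitudes are separated widely enough [20], and decaying magnitudes are known to help re-weighting [18], sequential pursuit [10] and message passing [17]. These works do not determine how much the best possible objective can gain from decay.

We show that both issues are governed by the quantities

$$L\triangleq\log\frac mk,\qquad K\triangleq\max_{1\le j\le k}\frac{\lambda+\sum_{i\ge j}a_i^2}{a_j^2},\qquad n_*\triangleq\frac{2L}{\log\frac K{K-1}}. \tag{5}$$

Note that $2(K-1)L\le n_*\le2KL$. The *effective sparsity* $K$ is a close relative of the inverse signal-to-interference ratio in [10]. Without noise, $K=k$ for equal magnitudes, $K\approx0.21k$ for Gaussian weights, and $K=O(1)$ for geometric decay.

Section 2 proves that, below $n_*$, every objective that ignores pruned features has a spurious local minimum, and that this threshold is exact. Section 3 transfers the lower bound to (2) and (3), gives an explicit prior that is optimal to within a constant factor, and shows that factorial priors fall short. Section 4 treats sampling and data-driven tuning.

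## 2 A Barrier for All Objectives via Exchangeability

Fix a size limit $M$, and call any $S\subseteq\{1,\dots,m\}$ with $|S|\le M$ a *support*. A *score* assigns to each support a value

$$F(S)=F_S(\Phi_S,y)\in[-\infty,\infty], \tag{6}$$

where $\Phi_S$ consists of the columns indexed by $S$. The Borel functions $F_S$ are otherwise arbitrary. They may differ from one support to another, may depend on $k$, $\lambda$ and $a_1,\dots,a_k$, and need not be computable. Penalized least squares, cross-validation error, and the ARD evidence optimized over $\gamma_S$ are all scores.

Supports are ranked by score, with lower being better. Ties go to the smaller support, and remaining ties are broken lexicographically. A *local minimum* is a support that cannot be improved by adding or deleting one feature.

### 2.1 Barrier Derivation

Let $j_*$ attain the maximum in (5), and let $U\triangleq\{t_i:i\ge j_*\}$. For equal magnitudes, $U=T$. Given $\varepsilon\in(0,1)$, put

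$$c\triangleq\frac{\varepsilon^2}{100},\qquad \ell\triangleq\max\left\{1,\left\lfloor\frac\varepsilon4\min(K,|U|)\right\rfloor\right\},\qquad\Delta\triangleq\frac{c\ell L}2. \tag{7}$$

**Theorem 1.** Suppose that $K\ge2$, $k\le Ke^{cL}$, $M\le ke^{cL}$, and $L$ exceeds a constant depending only on $\varepsilon$. Let $n\le(1-\varepsilon)n_*$. For any score, let $\hat S$ be the best support among those with $|S\cap U|\le\ell$. Then, with probability at least $1-e^{-\Delta}$,

$$|\hat S\cap U|<\ell/2.$$

In particular, $\hat S$ is a local minimum that omits most of $U$. It cannot be improved even by adding $\lceil\ell/2\rceil$ members of $U$, adding any other features, and deleting any features, all at once.

The conditions on $k$ and $M$ are mild. If $k>Ke^{cL}$, then $n_*<k$ for large $L$. The bound on $M$ allows supports much larger than $k$.

The proof never estimates the value of the score. It uses only the fact that the minimizer of a score over a sub-dictionary can be found without seeing the other columns. The following lemma limits what any such procedure can discover.

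**Lemma 1.** Fix $A\subseteq\{j_*,\dots,k\}$ of size $q$, with $1\le q<K$, and fix $\theta\in(0,1]$. Let $D=U\setminus\{t_i:i\in A\}$. Consider any randomized rule that is given $D$, $y$ and the columns outside $D$, and returns at most $M$ features. The probability that it returns every $t_i$, $i\in A$, is at most

$$\left[\left(\frac M{m-k}\right)^q\left(1-\frac qK\right)^{-(1+\theta)n/2}\right]^{\theta/(1+\theta)}. \tag{8}$$

To prove this, condition on the positions $t_i$, $i\notin A$, and on the columns $\phi_{t_i}$, $i<j_*$. Let $J$ be the set of the other $m-k+q$ positions. Set $R=\lambda+\sum_{i\ge j_*}a_i^2=Ka_{j_*}^2$ and $p=R^{-1}\sum_{i\in A}a_i^2$, so that $p\le q/K$. Then

$$z\triangleq y-\sum_{i<j_*}a_i\phi_{t_i}=\sum_{i\in A}a_i\phi_{t_i}+w,$$

where $w\sim\mathcal N(0,(1-p)RI)$ is independent of $\Phi_J$ and of $t_A=(t_i)_{i\in A}$. The rule's remaining input is $(\Phi_J,z)$.

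Let $P$ be the law of $(t_A,\Phi_J,z)$, and let $Q$ be the law obtained by replacing $z$ with an independent $\mathcal N(0,RI)$ vector. Let $f\in[0,1]$ be the rule's success probability given this triple. Under $Q$, the positions $t_A$ are uniform in $J$ and independent of the rule's input. Hence

$${\rm E}_Qf\le(M/|J|)^q\le\big(M/(m-k)\big)^q.$$

The likelihood ratio $\Lambda=dP/dQ$ satisfies

$$\log\Lambda=-\frac n2\log(1-p)+\frac{\|z\|_2^2}{2R}-\frac{\|w\|_2^2}{2(1-p)R}.$$

Under $P$, the last two terms form a sum of $n$ independent copies of $(X^2-Y^2)/2$, where $X,Y$ are standard normal with correlation $\sqrt{1-p}$. Since $X-Y$ and $X+Y$ are independent, each copy has the law of $\sqrt p\,\xi\xi'$ for independent standard normals $\xi,\xi'$. Using ${\rm E}\,e^{s\xi\xi'}=(1-s^2)^{-1/2}$ and $1-\theta^2p\ge(1-p)^{\theta^2}$, we obtain

$${\rm E}_Q\Lambda^{1+\theta}={\rm E}_P\Lambda^\theta=(1-p)^{-n\theta/2}(1-\theta^2p)^{-n/2}\le(1-p)^{-n\theta(1+\theta)/2}.$$

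Hölder's inequality and $f\le1$ give ${\rm E}_Pf\le({\rm E}_Q\Lambda^{1+\theta})^{1/(1+\theta)}({\rm E}_Qf)^{\theta/(1+\theta)}$, which yields (8). ∎

We now prove Theorem 1. Fix an integer $q\in[\ell/2,\ell]$ and a set $A$ as in the lemma. Suppose that $\hat S\cap U=\{t_i:i\in A\}$. Every support avoiding $D$ meets $U$ in at most $\ell$ features, so $\hat S$ is also the best support avoiding $D$. By (6), returning the best support avoiding $D$ is a rule of the kind covered by Lemma 1. The probability that $\hat S\cap U=\{t_i:i\in A\}$ is therefore at most (8).

Take $\theta=\varepsilon/4$. Either $q=1$ or $q/K\le\varepsilon/4$, and in both cases

$$-\log\left(1-\frac qK\right)\le\frac q{1-\varepsilon/4}\log\frac K{K-1}.$$

Since $(1+\varepsilon/4)(1-\varepsilon)/(1-\varepsilon/4)\le1-\varepsilon/2$, the second factor in the bracket of (8) is at most $e^{(1-\varepsilon/2)qL}$. The first is at most $(2e^{(c-1)L})^q$. For large $L$, the bracket is thus at most $e^{-\varepsilon qL/4}$. As $\theta/(1+\theta)\ge\varepsilon/5$, the bound (8) is at most $e^{-5cqL}$.

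Next, $q\ge\varepsilon\min(K,|U|)/16$ and $|U|/\min(K,|U|)\le e^{cL}$. For large $L$, the number of choices of $A$ is therefore at most

$$(e|U|/q)^q\le(16e^{1+cL}/\varepsilon)^q\le e^{2cqL}.$$

Summing (8) over $A$ and $q$ gives at most

$$\sum_{q\ge\ell/2}e^{-3cqL}\le2e^{-3\Delta}\le e^{-\Delta}. \tag{9}$$

Finally, a support containing fewer than $\ell/2$ members of $U$ contains at most $\ell$ of them after $\lceil\ell/2\rceil$ additions. This proves the last assertion. ∎

The use of exchangeability is in the spirit of the sampling lemma of Gärtner and Welzl [14]. The Hölder step is the device behind Arimoto's strong converse [2], and restricting the overlap follows [12]. Combining them removes the need for the loss-specific second moment calculations of [8, 12].

### 2.2 Sharpness Analysis

We use two standard facts about an $N\times b$ standard Gaussian matrix with $b\le N$. First, with probability at least $1-2e^{-t^2/2}$, all its singular values $s$ satisfy [11, Chapter 9]

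$$|s-\sqrt N|\le\sqrt b+t. \tag{10}$$

Second, its smallest singular value satisfies

$$\Pr[s_{\min}\le\tau]\le\left(\frac{e\sqrt N\,\tau}{N-b+1}\right)^{N-b+1}. \tag{11}$$

This is [15, Proposition A.3] for $b\ge2$, and the chi-squared lower tail bound for $b=1$.

Let $\rho(H)$ be the distance from $y$ to the span of $\Phi_H$. Take $M=2k$ and define

$$\Psi(H)\triangleq\rho(H)\,e^{(1+\varepsilon/2)L|H|/n},\qquad F(S)\triangleq\min_{H\subseteq S}\Psi(H). \tag{12}$$

Here $n\log\Psi$ is an information criterion of the extended BIC type [7], and $F$ rates a support by its best submodel. Clearly $F$ is a score.

**Theorem 2.** Fix $\varepsilon\in(0,1)$. Suppose that $K\ge2$, $L\to\infty$, $k=o(n)$ and $n\ge(1+\varepsilon)n_*$. With probability tending to one, every local minimum of (12) contains $O(k/L)$ irrelevant features, and the squared weights of the relevant features it omits sum to $o(1)\cdot\lambda$. If $\lambda=0$, the only local minimum is $T$.

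For the proof, let $S$ be a local minimum. Then

$$\Psi(S)<\Psi(H)\quad\text{for all }H\subsetneq S, \tag{13}$$

since otherwise some deletion would leave $F$ unchanged and reduce the size. If $\lambda=0$ and $T\subseteq S$, then $\Psi(T)=0$ forces $S=T$. In every other case, $\rho(S\cap T)>0$ almost surely.

We first bound the number of irrelevant features. Condition on the positions. Fix $A\subseteq T$, with $A\ne T$ if $\lambda=0$, and fix a nonempty $B\subseteq T^c$ of size $h\le2k-|A|$. The columns in $B$ are independent of $(\Phi_A,y)$. Hence $\beta=\rho(A\cup B)^2/\rho(A)^2$ has the ${\rm Beta}(\nu/2,h/2)$ law, where $\nu=n-|A|-h$. With $s=(1-\varepsilon/6)n/2$,

$${\rm E}\,\beta^{-s}=\frac{\Gamma(\nu/2+h/2)}{\Gamma(\nu/2)}\cdot\frac{\Gamma(\nu/2-s)}{\Gamma(\nu/2-s+h/2)}\le C_\varepsilon^h.$$

The inequality holds because all four arguments eventually lie in $[\varepsilon n/24,n/2]$, and $\log x-1/x\le(\log\Gamma)'(x)\le\log x$.

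The event $\Psi(A\cup B)<\Psi(A)$ implies $\beta^{-s}>e^{(1+\varepsilon/4)Lh}$. Put $h_0=10k/(\varepsilon L)$. By Markov's inequality, the probability that this event occurs for some $A$ and $B$ with $h\ge h_0$ is at most

$$\sum_{h\ge h_0}2^k\left(\frac{eC_\varepsilon k}h\right)^he^{-\varepsilon Lh/4}\le\sum_{h\ge1}e^{-\varepsilon Lh/10}\to0.$$

Here we used $2^k\le e^{\varepsilon Lh/10}$ and, for large $L$, $eC_\varepsilon k/h\le e^{\varepsilon L/20}$. By (13), every local minimum therefore has $|S\setminus T|<h_0$. In particular $|S|<M$, so additions are allowed.

Next, treat the noise as an extra standard Gaussian column $\phi_0$ with weight $\sqrt\lambda$. There are $e^{O(k)}$ sets $B\subseteq T^c$ with $|B|<h_0$. Apply (10) with $k\ll t^2\ll n$. With probability tending to one, the Gram matrices of all the sets $T\cup B\cup\{0\}$, divided by $n$, have eigenvalues in $[1-\delta,1+\delta]$, where $\delta\to0$.

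Let $W=(T\setminus S)\cup\{0\}$, and let $u$ be the vector of weights on $W$. Let $\Pi$ be the projection orthogonal to the span of $\Phi_S$, and put $G=\Phi_W^T\Pi\Phi_W/n$. As a Schur complement of one of the above matrices, $G$ also has eigenvalues in $[1-\delta,1+\delta]$. Adding $j\in T\setminus S$ multiplies $\rho^2$ by

$$1-\frac{(Gu)_j^2}{G_{jj}\,u^TGu}\le1-\frac{(Gu)_j^2}{(1+\delta)^2\|u\|_2^2}. \tag{14}$$

Call $j\in T\setminus S$ *visible* if $|(Gu)_j|\ge(1-\sqrt\delta)|u_j|$. Since $\|Gu-u\|_2\le\delta\|u\|_2$, the squared weights of the other members of $T\setminus S$ sum to at most $\delta\|u\|_2^2$.

Suppose that a visible feature exists, and let $j$ be the first one in the order $t_1,\dots,t_k$. By (5), the squared weights of the visible features and the noise sum to at most $Ku_j^2$. Thus $u_j^2\ge(1-\delta)\|u\|_2^2/K$, and (14) is at most $1-(1-o(1))/K$. Since $K\ge2$, adding $j$ changes $n\log\Psi$ by at most

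$$-(1-o(1))(1+\varepsilon)L+(1+\varepsilon/2)L<0.$$

This contradicts local minimality. So no feature is visible, and the omitted squared weights sum to at most $\delta\lambda/(1-\delta)$. For $\lambda=0$ this gives $T\subseteq S$, and hence $S=T$. ∎

Consequently, when $\lambda=0$, $K\ge2$, $L\to\infty$ and $k=o(KL)$, the number $n_*$ is the exact threshold for the existence of a score without spurious local minima.

## 3 Consequences for MAP Estimation

Call a penalty $g$ *admissible* if it has two properties:

1. It is a continuous, concave, non-decreasing function of $(|x_1|,\dots,|x_m|)$.
2. The value $g(x)$ depends on $\Phi$ only through the columns with $x_i\ne0$.

Any Borel dependence on those columns and on $y$ is allowed. The first property is the one that makes re-weighted $\ell_1$ minimization applicable.

The $\ell_p$ penalties for $0<p\le1$, the log-sum penalty and the trimmed $\ell_1$ penalty are admissible. So is (4), for any positive value of its noise parameter. Indeed, the dual form in [19] expresses it as an infimum of non-decreasing affine functions of $|x|$, and $\gamma_i=0$ is optimal whenever $x_i=0$.

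In this section, local minima are meant in the Euclidean sense.

**Theorem 3.** Assume the hypotheses of Theorem 1 with $M=n$, and let $g$ be admissible. Each of the following holds with probability at least $1-e^{-\Delta}$.

(i) Problem (3) has a local minimum that uses fewer than $\ell/2$ features of $U$.

(ii) Problem (2) has a point that uses fewer than $\ell/2$ features of $U$ and at which every directional derivative is non-negative. This point minimizes every convex upper bound that touches the cost there, so it is a fixed point of re-weighted $\ell_1$ minimization.

To see this, let $\mathcal L$ denote the cost in either problem, with $\mathcal L=\infty$ at infeasible points. For any $x$, consider the polyhedron of vectors $x'$ with $\Phi x'=\Phi x$, ${\rm supp}\,x'\subseteq{\rm supp}\,x$ and $x_i'x_i\ge0$ for all $i$. It contains no line, and $g$ is concave and bounded below on it. Hence $g$ attains its minimum there at a vertex, which has at most $n$ nonzeros.

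Apply Theorem 1 to the score $F(S)=\min\{\mathcal L(x):{\rm supp}\,x\subseteq S\}$. The minimum is attained because $\Phi_S$ almost surely has independent columns, and $F(\hat S)$ is finite because $m-k\ge n$. Let $\hat x$ attain $F(\hat S)$, and write $S={\rm supp}\,\hat x$. By the previous paragraph, $\hat x$ minimizes $\mathcal L$ over *all* vectors using at most $\ell$ features of $U$. In particular, it minimizes $\mathcal L$ over the vectors supported on $S\cup\{j\}$, for each $j$.

Let $N=m-|S|$. We write a given direction $v$ as the average of $N$ directions $v^{(j)}$, $j\notin S$, with $v^{(j)}$ supported on $S\cup\{j\}$.

For (2), take $v^{(j)}=v_S+Nv_je_j$, where $e_j$ is a coordinate vector. For (3), note that $S$ does not contain $T$. Almost surely, no such set of fewer than $n$ columns has $y$ in its span, so $\Phi_S$ is square and invertible. Given $\Phi v=0$, take the feasible directions $v^{(j)}=Nv_j(e_j-\Phi_S^{-1}\phi_j)$, with the second term placed on $S$.

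For small $v$, the points $\hat x+v^{(j)}$ lie in a common closed orthant, on which $g$ is concave. In (3) this gives

$$g(\hat x+v)\ge\frac1N\sum_jg(\hat x+v^{(j)})\ge g(\hat x).$$

In (2) the quadratic term contributes a second-order error, so $\mathcal L(\hat x+v)\ge\mathcal L(\hat x)-O(\|v\|_2^2)$. Both claims follow. ∎

**Corollary 1.** Let $\lambda=0$, let all the $|a_j|$ be equal, and let $k\to\infty$ and $m/k\to\infty$. Fix $\varepsilon\in(0,1)$. If $n\le(2-\varepsilon)k\log(m/k)$, then for any admissible penalty, with probability tending to one, (3) has a local minimum containing fewer than $\varepsilon k$ relevant features.

This is Theorem 3 with $K=k$, $U=T$ and $\varepsilon/4$ in place of $\varepsilon$. For $n\ge(2+\varepsilon)k\log(m/k)$, the $\ell_1$ norm has $x_0$ as its unique minimum with probability tending to one [6, 9]. For equal magnitudes, then, the $\ell_1$ norm is asymptotically optimal. ARD may have fewer local minima than other non-convex penalties, but it cannot eliminate them below the $\ell_1$ threshold.

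### 3.1 A prior that adapts to unequal magnitudes

For the rest of Section 3, let $\lambda=0$. Given an integer $d$ with $1\le d\le m$, define

$$g_d(x)\triangleq\min_{|H|\le n/4}e^{|H|/d}\,\|x_{H^c}\|_1. \tag{15}$$

This penalty exempts the largest weights from the $\ell_1$ norm, at the price of a factor $e^{1/d}$ for each exemption. It is admissible, does not depend on $\Phi$ or $y$, and can be evaluated by sorting.

With $|H|$ held fixed, (15) is a multiple of the trimmed Lasso penalty (see [1]). Its re-weighting step chooses a minimizing $H$ at the current point and then minimizes $\|x_{H^c}\|_1$ subject to $\Phi x=y$. This is a form of iterative support detection [18].

**Theorem 4.** There are absolute constants $c_0,C_0,C>0$ with the following property. Suppose that $k\le n/8$, $d\ge C_0K$ and $d\log(em/d)\le c_0n$. With probability at least $1-Ce^{-n/C}$, every feasible $x$ and every $H$ attaining (15) at $x$ satisfy

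$$\|(x_0)_{H^c}\|_1\le\tfrac12\|x_{H^c}\|_1,\qquad\|x-x_0\|_2\le Cg_d(x)/\sqrt d. \tag{16}$$

Consequently $x_0$ is the only local minimum of (3). From any feasible initialization, each re-weighting step at least halves $g_d$, and the iterates converge to $x_0$.

In the proof, $C$ denotes absolute constants that do not depend on the choice of $c_0\le1/8$. Let $\Pi$ be the projection orthogonal to the span of $\Phi_T$. With the stated probability,

$$\begin{aligned}
s_{\min}(\Phi_T)&\ge\sqrt n/2,\\
\|\Phi_B\|&\le3\sqrt n&&\text{for all }|B|\le d,\\
s_{\min}(\Pi\Phi_B)&\ge\frac{\sqrt n}{2e^2}\,e^{-|B|/(2d)}&&\text{for all }B\subseteq T^c,\ 1\le|B|\le3n/8.
\end{aligned} \tag{17}$$

The first two lines follow from (10) and $\binom md\le e^{c_0n}$. For the third, let $b=|B|$. Given $\Phi_T$, the matrix $\Pi\Phi_B$ is an $(n-k)\times b$ Gaussian matrix in a suitable basis, and $n-k-b+1\ge n/2$. By (11), the bound fails for a given $B$ with probability at most $\exp[-n/2-bn/(4d)]$. A union bound using $\binom mb\le\exp[c_0n(1+b/d)]$ establishes (17).

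Splitting an arbitrary vector $v$ into blocks of $d$ entries in order of decreasing magnitude, the second line of (17) gives

$$\|\Phi v\|_2\le3\sqrt n\left(\|v\|_2+\|v\|_1/\sqrt d\right). \tag{18}$$

Now fix $x$ and $H$, and put $\sigma=\|x_{H^c}\|_1$ and $h=|H\setminus T|$. Let $B$ consist of $H\setminus T$ and the positions of the $d$ largest magnitudes of $x$ outside $H\cup T$. Let $v$ be the part of $x$ outside $T\cup B$. Then $\|v\|_1\le\sigma$ and $\|v\|_\infty\le\sigma/d$, so $\|v\|_2\le\sigma/\sqrt d$. Feasibility gives $\Pi\Phi_Bx_B=-\Pi\Phi v$. By (17) and (18),

$$\|x_B\|_2\le Ce^{h/(2d)}\sigma/\sqrt d. \tag{19}$$

If $\sigma=0$, then $x$ is supported on $T$, so $x=x_0$ and (16) holds. Suppose that $\sigma>0$. Comparing $H$ with $H\cap T$ in (15), and then using (19), yields

$$(e^{h/d}-1)\sigma\le\|x_{H\setminus T}\|_1\le C\sqrt{h/d}\;e^{h/(2d)}\sigma.$$

Hence $h\le C_1d$ for an absolute constant $C_1$. It follows from (19) that $\|x_{T^c}\|_2\le C\sigma/\sqrt d$ and $\|x_{T^c}\|_1\le C\sigma$. Since $\Phi_T(x-x_0)_T=-\Phi x_{T^c}$, (17) and (18) now give

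$$\|x-x_0\|_2\le C\sigma/\sqrt d. \tag{20}$$

As $\sigma\le g_d(x)$, this proves the second part of (16).

Choose $c_0\le1/(8C_1+8)$. Then $|H|+1\le k+(C_1+1)d\le n/4$, so $H$ can also be compared with $H\cup\{j\}$ for any $j\notin H$. This gives $e^{1/d}(\sigma-|x_j|)\ge\sigma$, and so $|x_j|\le\sigma/d$. Therefore $\|x_{H^c}\|_2\le\sigma/\sqrt d$. By (20), the vector $u=(x_0)_{H^c}$ satisfies $\|u\|_2\le C\sigma/\sqrt d$.

List the nonzero entries of $u$ by decreasing magnitude, and put $r_i=\sum_{l\ge i}u_l^2$. By (5), $r_i\le Ku_i^2$, and thus

$$|u_i|\le\sqrt K\,\frac{r_i-r_{i+1}}{\sqrt{r_i}}\le2\sqrt K\left(\sqrt{r_i}-\sqrt{r_{i+1}}\right).$$

Summing gives $\|u\|_1\le2\sqrt K\|u\|_2\le C\sigma\sqrt{K/d}$. This is at most $\sigma/2$ when $C_0$ is large enough, which completes (16).

Finally, using the same $H$ in (15) shows that

$$g_d((1-t)x+tx_0)\le(1-t/2)\,g_d(x),\qquad0\le t\le1.$$

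By (16), $g_d(x)>0$ for every feasible $x\ne x_0$, so no such point is a local minimum. Since $x_0$ is feasible in each re-weighted problem, (16) also shows that each step at least halves $g_d$. ∎

**Corollary 2.** Let $K\ge2$ and $L\to\infty$, and let $d\le m$ be the largest integer with $d\log(em/d)\le c_0n$. For an absolute constant $C$, the following hold with probability tending to one.

(i) If $n\ge C(k+KL)$, then $x_0$ is the only local minimum of (3) with $g=g_d$.

(ii) If $n\le(k+KL)/4$, then (3) has a local minimum other than $x_0$, for any given admissible $g$.

Part (i) follows from Theorem 4, because $K\le k$ implies $K\log(em/K)\le KL+k$. For (ii), if $n<k$, the vertex argument above supplies a global minimum with fewer than $k$ nonzeros. Otherwise $k\le KL$, so $n\le KL/2\le n_*/2$ and $n\le kL$. Theorem 3 then applies with $\varepsilon=1/2$. ∎

Thus a single prior, chosen from $n$ and $m$ alone, is optimal to within a constant factor for all of these magnitude profiles. Its competitors may know the magnitudes and depend on the dictionary.

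### 3.2 Necessity of a non-factorial prior

Take $k=\lceil\log m\rceil$ and $a_j=2^{-j}$, so that $K<2$. By Theorem 4, the penalty $g_d$ has no spurious local minima once $n\ge Ck$. Factorial priors need almost the square of this number.

**Theorem 5.** In this example, let $g(x)=\sum_if(|x_i|)$, where $f$ is continuous, concave and non-decreasing, and may depend on $n$ and $m$. There is an absolute constant $c_1>0$ such that, if $n\le c_1k^2/\log k$, then (3) has a local minimum other than $x_0$ with probability tending to one as $m\to\infty$.

We may assume that $n\ge k$, $f(0)=0$ and $f\not\equiv0$. The function $\psi(t)=f(t)/t$ is then positive and non-increasing. There are two cases.

Suppose first that $\psi(0+)>n^3\psi(n^{-2})$. Fix a set $S$ of $n$ irrelevant features, and let $x$ be the feasible vector supported on $S$. Each entry of $x_S$ has the law of $\|x_0\|_2$ times a standard Cauchy variable. Together with (10) and (11), this shows that with probability tending to one,

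$$\min_{i\in S}|x_i|>n^{-2},\qquad\|\Phi_S^{-1}\|\le n,\qquad\max_j\|\phi_j\|_2\le3\sqrt n.$$

Every $v$ with $\Phi v=0$ then satisfies $\|v_S\|_1\le3n^2\|v_{S^c}\|_1$. The slope of $f$ beyond $n^{-2}$ is at most $\psi(n^{-2})$. Hence, for small such $v$,

$$g(x+v)-g(x)\ge(n^3-3n^2)\,\psi(n^{-2})\,\|v_{S^c}\|_1\ge0,$$

and $x$ is a spurious local minimum.

Suppose instead that $\psi$ varies by a factor of at most $n^3$ on $(0,n^{-2}]$. The range $[\lceil2\log_2n\rceil,k]$ contains $\lceil3\log_2n\rceil$ consecutive intervals with integer endpoints and common length $2w$, where $w$ is an integer of order $k/\log k$. One of them, say $[j_0,j_0+2w]$, satisfies

$$\psi(2^{-j_0-2w})\le2\psi_0,\qquad\psi_0\triangleq\psi(2^{-j_0}).$$

The chord of $f$ over $[2^{-j_0-2},2^{-j_0}]$ has slope at least $\psi_0/2$. By concavity, so does $f$ everywhere to its left. Reduce each of the $w$ weights $a_{j_0+2},\dots,a_{j_0+w+1}$ by $\tau=2^{-j_0-w-1}$. This lowers $g$ by at least $w\tau\psi_0/2$. It leaves a residual $z$, with $\|z\|_2\le2\tau\sqrt{nw}$ with probability tending to one.

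To restore feasibility, we use the quotient property of Gaussian matrices [11, Chapter 11]. It states that, given $N\ge2n$ standard Gaussian columns, with probability $1-e^{-\Omega(n)}$ every $z\in\mathbb R^n$ has a representation $v$ in these columns with $\|v\|_1\le C\|z\|_2/\sqrt{\log(eN/n)}$.

Applied to the irrelevant columns, this gives $\|v\|_1\le C'\tau\sqrt{nw/k}\le w\tau/5$ when $c_1$ is small enough. We may take $v$ to have at most $n$ nonzeros. By concavity, its cost is at most

$$nf\left(\frac{w\tau}{5n}\right)=\frac{w\tau}5\,\psi\left(\frac{w\tau}{5n}\right)\le\frac25w\tau\psi_0,$$

because $w\tau/(5n)\ge2^{-j_0-2w}$ for large $k$. The cost is smaller than the saving, so $x_0$ is not a global minimum. A global minimum exists by the vertex argument, and it is the required local minimum. ∎

## 4 Extensions

The barrier also applies when supports are sampled. Let $\pi(S)\propto e^{-F(S)}$, where $F$ is any score with values in $(-\infty,\infty]$. This includes spike-and-slab and $g$-prior posteriors on supports of size at most $M$, at any temperature. Define

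$$\mathcal W=\{S:|S\cap U|<\ell/2\},\qquad\mathcal B=\{S:\ell/2\le|S\cap U|\le\ell\},$$

and assume that $F$ is finite somewhere on $\mathcal W$.

**Theorem 6.** Under the hypotheses of Theorem 1, we have $\pi(\mathcal B)\le e^{-\Delta}\pi(\mathcal W)$ with probability at least $1-e^{-\Delta}$. On this event, take any Markov chain that preserves $\pi$ and adds at most $\lceil\ell/2\rceil$ features per step. Started from $\pi(\cdot\mid\mathcal W)$, it leaves $\mathcal W$ within $t$ steps with probability at most $te^{-\Delta}$.

To prove this, apply Lemma 1 to the rule that samples from $\pi$ conditioned on avoiding $D$, and returns the empty set if that event has zero mass. The normalizing constant cancels, so the rule does not use the columns in $D$. Given the data, its success probability is at least

$$\frac{\pi\big(S\cap U=\{t_i:i\in A\}\big)}{\pi(\mathcal W\cup\mathcal B)}.$$

Summing as in (9) gives ${\rm E}[\pi(\mathcal B)/\pi(\mathcal W\cup\mathcal B)]\le2e^{-3\Delta}$. This ratio therefore exceeds $e^{-\Delta}/2$ with probability at most $4e^{-2\Delta}\le e^{-\Delta}$, which proves the first claim.

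By stationarity, the law of the chain at each time is bounded by $\pi/\pi(\mathcal W)$. The chain must enter $\mathcal B$ when it first leaves $\mathcal W$, so a union bound over time proves the second claim. ∎

The last step is the usual argument for free energy wells [4]. The chain need not be reversible, and its transitions may use the entire dictionary. For equal magnitudes, the escape time is $(m/k)^{\Omega(k)}$.

Two further extensions are immediate. First, by a union bound, Theorem 1 holds simultaneously for any fixed list of at most $e^{\Delta/2}$ scores, with probability at least $1-e^{-\Delta/2}$. Choosing a prior or a regularization parameter from such a list does not remove the barrier, even if the choice uses all the data. Second, for any $M\ge k$, the proof of Theorem 1 goes through with $L$ replaced throughout by $\log(m/M)$ and the condition $M\le ke^{cL}$ dropped. Much larger working sets therefore affect only the logarithm in the lower bound.

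## 5 Discussion

If a prior is judged by the number of measurements it needs to be free of spurious local minima, the question raised in [19] has a concrete answer for noiseless Gaussian measurements at sublinear sparsity. For equal magnitudes, the $\ell_1$ norm is already optimal, including its constant. For unequal magnitudes, the effective sparsity $K$ replaces $k$ in front of the logarithm, and the penalty (15) realizes this gain to within a constant factor. Coupling the weights is necessary for the full gain. Dependence on the retained columns can contribute at most a further constant factor.

The results have limits. Some restriction like (6) is unavoidable, since a penalty with access to all the data could find $T$ by exhaustive search and return $\|x_{T^c}\|_1$. The lower bounds concern landscapes and escape times, and they do not exclude an algorithm whose initialization avoids the traps. Finally, the score that attains $n_*$ in Theorem 2 is combinatorial and expensive to evaluate. Whether an admissible penalty can attain the same constant for unequal magnitudes remains open.
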